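# Functional Linear Regression for Discretely Observed Data: The Exact Cost of Unknown Eigenfunctions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When a functional covariate is recorded with noise at finitely many random times, its eigenfunctions have to be learned along with the slope function. Existing optimality results cover situations in which this does not change the rate of convergence. We determine the minimax $\mathcal L^2$ risk of slope estimation, up to constants, for every number $N\ge2$ of measurements per subject, every polynomial decay of the eigenvalues and slope coefficients, and every order of differentiability and polynomial frequency growth of the eigenfunctions. The risk contains two terms beyond those previously known, and either can dominate by a power of the sample size. The result gives a necessary and sufficient condition for unknown eigenfunctions to be free of cost, and it locates the transition to the rate for fully observed curves. The upper bound needs only fourth moments and no eigengap. For twice differentiable covariance functions, a simple principal component estimator is shown to be optimal.

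*Some key words*: Median of means; Minimax rate; Perturbation bound; Phase transition; Principal component analysis.

## 1. INTRODUCTION

Functional linear regression is an inverse problem, and it is usually regularized by projecting onto the leading principal components of the covariate. Suppose that the eigenvalues decay as $j^{-a}$ and the coefficients of the slope in the eigenbasis decay as $j^{-b}$. For $n$ fully observed curves, Hall & Horowitz (2007) showed that the optimal squared $\mathcal L^2$ error is $n^{-(2b-1)/(a+2b)}$.

For curves measured with noise at $N$ random times, Zhou et al. (2023, Theorem 3) recovered this rate when $N\gtrsim n^{\max(2a+2,\,a+b)/(a+2b)}$ and $b>a/2+2$. Sharper eigenfunction bounds followed in Zhou et al. (2025). Minimax rates covering sparse designs were obtained by Cai & Li (2026) for a known trigonometric eigenbasis, and by Yan & Yao (2026a) in a reproducing kernel framework. The work closest to ours is Yan & Yao (2026b). They developed a minimax theory of principal components for sub-Gaussian curves with separated eigenvalues, under growth and regularity conditions, and showed that principal component regression can attain

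$$n^{-(2b-1)/(a+2b)}+(nN)^{-(2b-1)/(2a+2b)}.\tag{1}$$

Rate (1) is also the rate for a known eigenbasis, and it does not involve the regularity of the eigenfunctions. Two questions remain: exactly when (1) is attainable with unknown eigenfunctions, and what the optimal rate is otherwise.

We answer both. First, we bound the error of estimated eigenspaces in operator norm, without an eigengap. Second, we prove matching upper and lower bounds for the slope for all $a>1$, $b>1/2$ and $N\ge2$. The minimax risk is (1) plus a term in $nN$ and a term in $nN^2$, with a logarithmic factor on two critical surfaces. Third, under the model assumptions of Zhou et al. (2023), we show that the optimal rate is (1) plus $(nN)^{-4/5}$, and that the phase transition occurs below the square root of their threshold.

We write $A\lesssim B$ if $A/B$ is bounded by a constant depending only on the parameters $a,b,c,s,M$ of Section 3, and $A\asymp B$ if also $B\lesssim A$. The $\mathcal L^2[0,1]$ and operator norms are both denoted by $\|\cdot\|$. Let $\psi_1=1$, $\psi_{2l}(t)=2^{1/2}\cos(2\pi lt)$ and $\psi_{2l+1}(t)=2^{1/2}\sin(2\pi lt)$, where $l$ is the frequency. For real $L>0$, $P_L$ is the projection onto the span of $\{\psi_j:j\le L\}$. For a subspace $S$, $P_S$ is the projection onto $S$. Put $\Lambda\psi_j=j\psi_j$ and $\mathcal H=\{u:\|\Lambda u\|<\infty\}$, a space of continuous functions.

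## 2. PROPOSED METHODOLOGY

### 2.1. Model setting and challenges

Let $X=\sum_j\xi_j\phi_j$ be a centred process with covariance operator $C=\sum_j\lambda_j\phi_j\otimes\phi_j$. Let $\Pi_J$ be the projection onto $E_J=\mathrm{span}(\phi_1,\ldots,\phi_J)$. For independent copies $X_1,\ldots,X_n$ of $X$, the data are the times $T_{ij}$ and

$$Y_i=\langle X_i,\beta\rangle+e_i,\qquad X_{ij}=X_i(T_{ij})+\varepsilon_{ij}\quad(j=1,\ldots,N).$$

The times are uniform on $[0,1]$. The errors $e_i$ and $\varepsilon_{ij}$ are copies of centred variables with variances $\sigma_Y^2$ and $\sigma_X^2$. Curves, times and errors are all mutually independent, and $N\ge2$.

The difficulty is that $E_J$ may occupy many more than $J$ frequencies, and we have to find it among them. If the $s$th derivative of $\phi_j$ is of order $j^{cs/2}$, then a unit vector in $E_J$ can have frequency as high as $J^\gamma$, where

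$$\gamma=\frac c2+\frac1{2s}.$$

The term $1/(2s)$ appears because the rough parts of $J$ eigenfunctions can point in the same direction. In so large a space, Hilbert–Schmidt bounds for the covariance are too crude. Moreover, different groups of eigenfunctions call for different amounts of smoothing. We therefore construct one covariance estimator that is accurate in a relative operator norm at all resolutions simultaneously.

### 2.2. Proposed method

Take $n$ even, discarding one subject if necessary, and split the subjects into two halves. The statistics

$$U_i(u,v)=\frac1{N(N-1)}\sum_{j\ne l}X_{ij}X_{il}u(T_{ij})v(T_{il}),\qquad V_i(u)=\frac{Y_i}N\sum_jX_{ij}u(T_{ij})$$

are unbiased for $\langle Cu,v\rangle$ and $\langle C\beta,u\rangle$. For $K\le n/2$, form $K$ disjoint blocks of $\lfloor n/(2K)\rfloor$ subjects in half $r=1,2$. Let $Q_{r,K}(u)$ be the lower median of the block averages of $U_i(u,u)$.

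Let $\mathcal C$ be the set of operators $\sum_j\tilde\lambda_j\tilde\phi_j\otimes\tilde\phi_j$ with nonincreasing $\tilde\lambda_j\in[M^{-1}j^{-a},Mj^{-a}]$ and orthonormal $\tilde\phi_j$ satisfying $\|\Lambda^s\tilde\phi_j\|\le2Mj^{cs/2}$. Put $\rho_J=J^{-a}+N^{-1}$ and let $\kappa\ge1$ be a large constant. Choose $\hat C\in\mathcal C$ such that

$$|Q_{1,K}(u)-\langle\hat Cu,u\rangle|\le\kappa\Big(\frac Kn\Big)^{1/2}\Big[\langle\hat Cu,u\rangle+\rho_J\Big\{\|u\|^2+\frac{\|\Lambda u\|^2}{(KN\rho_J)^2}\Big\}\Big]\tag{2}$$

for all $u\in\mathcal H$ and all integers with $1\le J\le K$ and $3\log n\le K\le n/2$. Write $\hat\Pi_J$ for the projection onto its first $J$ eigenfunctions.

Fix an integer $D$ with $D^a\ge2M^2$ and a small constant $\eta>0$. Let $m$ be the largest power of two not exceeding $\eta m_*$, where

$$m_*=\min\{n^{1/(a+2b)},\ (nN)^{1/(2a+2b)},\ (nN)^{1/(a+\gamma)},\ (nN^2)^{1/(2a+\gamma)}\}.$$

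Let $S$ be the range of $\hat\Pi_{Dm}$. Choose a symmetric operator $\hat G$ on $S$ such that

$$|Q_{2,Dm}(u)-\langle\hat Gu,u\rangle|\le\kappa(Dm/n)^{1/2}\{\langle\hat Gu,u\rangle+\|u\|^2/N\}\quad(u\in S).\tag{3}$$

Let $\hat g\in S$ represent the average of $V_i(\cdot)$ over the second half. The estimator $\hat\beta$ is the projection of $\hat G^{-1}\hat g$ onto the centred ball of radius $M(\sum_jj^{-2b})^{1/2}$. If any step is impossible, set $\hat\beta=0$.

*Remark* 1. The eigensystems defining $\mathcal C$ form a compact metric space in the product topology. Constraints (2) and (3) are closed and need only be checked for countably many $u$, so the choices can be made measurably. The role of $\hat\beta$ is to identify the minimax risk. It uses the parameters of the class, and we do not claim that it can be computed efficiently.

*Remark* 2. A simpler estimator suffices for smooth covariances. Given $L$ and $\tau$, let $\bar C$ be the operator on the range of $P_L$ whose bilinear form is the first-half average of $U_i$. Take $S$ to be the span of its eigenfunctions with eigenvalues at least $\tau$. Let $\bar G$ and $\hat g$ represent the second-half averages of $U_i$ and $V_i$ on $S$. Put $\check\beta=\bar G^{-1}\hat g$, or zero if $\bar G$ is singular.

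*Remark* 3. Sample splitting was used for this problem by Zhou et al. (2023), and the unbiased pooled statistics appear in Yan & Yao (2026a,b). Directionwise medians of means are standard in robust estimation (Lugosi & Mendelson, 2019). We analyse them by the Gaussian smoothing method of Catoni & Giulini (2017), which Oliveira & Rico (2022) applied to counting functions.

## 3. THEORETICAL RESULTS

Fix $a>1$, $b>1/2$, $c\ge2$, an integer $s\ge1$ and $M\ge1$. Let $\mathcal P$ be the class of models satisfying the following conditions.

*Condition* 1. We have $\sigma_X^2,\sigma_Y^2\le M$, $\sup_tE\{X(t)^4\}\le M$, and $E(\langle X,u\rangle^4)\le M\langle Cu,u\rangle^2$ for all $u$.

*Condition* 2. The eigenvalues are nonincreasing and $M^{-1}j^{-a}\le\lambda_j\le Mj^{-a}$.

*Condition* 3. For all $j$, $\|\phi_j^{(r)}\|_\infty\le Mj^{cr/2}$ for $0\le r\le s$, and $\phi_j^{(r)}(0)=\phi_j^{(r)}(1)$ for $r<s$.

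*Condition* 4. The slope is $\beta=\sum_jb_j\phi_j$ with $|b_j|\le Mj^{-b}$.

The moment bounds on $X$ are those of Yan & Yao (2026a). They are stronger than the bounds on individual scores in Zhou et al. (2023), which are treated in Theorem 4. Condition 2 allows ties. For $s=2$, Condition 3 follows from the corresponding condition of Zhou et al. (2023), which bounds ratios of successive derivatives.

We first consider the eigenspaces. Define

$$q=\frac{2s}{2s+1},\quad\nu_J=\max_{k=1,2}\frac{J^{ka}}{nN^k},\quad x_J=J^\gamma\nu_J,\quad\omega_J=1+\frac{J^a}N,\quad z_J=\frac{(J+\log n)\,\omega_J^2}n.$$

**THEOREM 1.** *Assume Conditions 1–3 and let $\kappa$ be sufficiently large. The event $\Omega$ that $C$ satisfies (2) has probability at least $1-1/n$. On $\Omega$, for all $J\ge1$,*

$$\|(I-\hat\Pi_{DJ})\Pi_J\|^2+\|(I-\Pi_{DJ})\hat\Pi_J\|^2\lesssim x_J^q+z_J.$$

Comparing spaces of dimensions $J$ and $DJ$ removes the need for an eigengap, a device familiar from gap-free matrix perturbation bounds (Allen-Zhu & Li, 2016). The term $x_J^q$ is an operator-norm counterpart of the reconstruction error of Yan & Yao (2026b), which in our notation has $c/2$ in place of $\gamma$.

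To state the main result, let $p_0=(2b-1)/(2a+2b)$ and, for $k=1,2$,

$$p_k=\frac{2b-1}{ka+\gamma},\qquad\Psi_k(y)=\begin{cases}y^{-\min(p_k,q)},&p_k\ne q,\\ y^{-q}\log y,&p_k=q.\end{cases}$$

Put

$$R=n^{-(2b-1)/(a+2b)}+(nN)^{-p_0}+\Psi_1(nN)+\Psi_2(nN^2).\tag{4}$$

**THEOREM 2.** *If $\kappa$ is sufficiently large and $\eta$ is sufficiently small, then for all $n,N\ge2$,*

$$\sup_{\mathcal P}E(\|\hat\beta-\beta\|^2)\lesssim R.$$

**THEOREM 3.** *If $M$ exceeds a constant depending on $a,b,c,s$, then for all $n,N\ge2$,*

$$\inf_{\tilde\beta}\sup_{\mathcal P}E(\|\tilde\beta-\beta\|^2)\gtrsim R,$$

*where the infimum is over all estimators. The bound already holds for Gaussian curves, standard normal errors and known eigenvalues $\lambda_j=j^{-a}$.*

The first two terms of (4) are (1). The other two reflect two further obstacles. The exponent $q$ is the cost of estimating the leading eigenfunctions. The exponents $p_1$ and $p_2$ arise because a direction in $E_J$ can be impossible to locate once $x_J$ is large, so that the part of $\beta$ along it is lost. This obstacle is governed by the number of measurements, $nN$, when $N\ge J^a$. It is governed by the number of within-subject pairs, of order $nN^2$, when $N<J^a$. It can occur even for $c=2$, the frequency growth of the Fourier basis, where it dominates (1) for bounded $N$ and $b<1/2+1/(4s)$.

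**COROLLARY 1.** (i) *The rate $R$ has the order of (1), uniformly in $n$ and $N$, if and only if $\gamma\le2b$ and $p_0\le q$, with at least one inequality strict.*

(ii) *If $p_1,p_2\ne q$, then $R\asymp n^{-(2b-1)/(a+2b)}$ if and only if $N\gtrsim n^{\chi/(a+2b)}$, where*

$$\chi=\max\Big\{a,\ \gamma-2b,\ \frac{2b-1}{2s}-a-1\Big\}.$$

We next turn to smooth covariances and replace Condition 1 by the following.

*Condition* 5. We have $\sigma_X^2,\sigma_Y^2\le M$ and $E(\xi_j^4)\le M\lambda_j^2$. The second-order partial derivatives of the covariance function are bounded by $M$. Also, $s=2$ and $b>a/2+1$.

Conditions 1–4 of Zhou et al. (2023) imply our Conditions 2–5; the lower bound on $\lambda_j$ follows by summing their eigengaps. Put

$$R_0=n^{-(2b-1)/(a+2b)}+(nN)^{-(2b-1)/(2a+2b)}+(nN)^{-4/5}.$$

**THEOREM 4.** *Assume Conditions 2–5. In Remark 2 take $L=\max\{m^{(2b-1)/4},m^{(a+1)/2}\}$ and $\tau=m^{-a}/(2M)$, where now $m=\lfloor R_0^{-1/(2b-1)}\rfloor$. Then, uniformly over the models and over $N\ge2$,*

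$$\|\check\beta-\beta\|^2=O_p(R_0)\quad(n\to\infty).$$

*Conversely, let $a>3$, $c\ge2$ and $b>a/2+2$. Over the models satisfying Conditions 1–4 of Zhou et al. (2023), with sufficiently large fixed constants, there is $\eta_0>0$ such that $\inf_{\tilde\beta}\sup\mathrm{pr}(\|\tilde\beta-\beta\|^2\ge\eta_0R_0)\ge\eta_0$.*

The restrictions $a>3$ and $c\ge2$ ensure that the covariance $\sum_jj^{-a}\psi_j\otimes\psi_j$ belongs to that class. There, the rate for fully observed curves is attainable exactly when

$$N\gtrsim n^{\max\{a,\ (2b-4a-5)/4\}/(a+2b)}.$$

This exponent is always less than half of $\max(2a+2,a+b)/(a+2b)$. For $b\le4a+5/2$, $R_0$ has the order of (1), and Theorem 4 attains that known rate using only fourth moments of the scores. For $b>4a+5/2$, rate (1) is unattainable in sparse designs.

The proofs run as follows. Constraint (2) yields bounds on the eigenspace error at every frequency. These show that the errors for different dyadic groups of eigenfunctions are nearly orthogonal, which gives the exact logarithm in (4). For the lower bound, we rotate a direction that is spread evenly over $J$ eigenfunctions, and carries their entire contribution to the slope, into an unknown high-frequency direction. Rotations into a high-frequency block were used for eigenfunction estimation by Yan & Yao (2026b). The rate $n^{-4/5}$ for a fixed eigenfunction goes back to Hall et al. (2006).

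## 4. EXAMPLES

Table 1 evaluates (4) for $a=2$, $b=1$ and $s=1$. Rate (1) would give the first row in all three cases. As the eigenfunctions oscillate faster, a second phase transition appears, and eventually the term $(nN)^{-p_0}$ plays no role.

Table 1. *Minimax rates as $N$ increases, with the transition points*

| $c$ | Successive rates | Transitions in $N$ |
|---|---|---|
| 2 | $(nN)^{-1/6},\ n^{-1/4}$ | $n^{1/2}$ |
| 5 | $(nN^2)^{-1/7},\ (nN)^{-1/6},\ n^{-1/4}$ | $n^{1/5},\ n^{1/2}$ |
| 11 | $(nN^2)^{-1/10},\ (nN)^{-1/8},\ n^{-1/4}$ | $n^{1/3},\ n$ |

For Theorem 4, take $a=4$ and $b=23$. The rate $n^{-9/10}$ is attainable exactly when $N\gtrsim n^{1/8}$. The sufficient condition of Zhou et al. (2023) is $N\gtrsim n^{27/50}$, while (1) would suggest $n^{2/25}$, which is too small.

## SUPPLEMENTARY MATERIAL

### S.1. Technical lemmas

Condition 3 gives $\|\Lambda^s\phi_j\|^2\le1+\|\phi_j^{(s)}\|^2$, so $C\in\mathcal C$. Let $f$ lie in the span of the first $J$ eigenfunctions of any member of $\mathcal C$. The Cauchy–Schwarz inequality gives $\|\Lambda^sf\|\le2MJ^{\gamma s}\|f\|$. Since $\|\Lambda f\|\le\|\Lambda^sf\|^{1/s}\|f\|^{1-1/s}$, it follows that

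$$\|\Lambda f\|\lesssim J^\gamma\|f\|,\qquad\|(I-P_L)f\|\lesssim(J^\gamma/L)^s\|f\|.\tag{S1}$$

Write $\Sigma=C+I/N$, $\|Z\|_2=\{E(Z^2)\}^{1/2}$ for a random variable $Z$, and

$$W(u)=\langle X,u\rangle^2+N^{-1}\int\{X(t)^2+\sigma_X^2\}u(t)^2\,dt.$$

**LEMMA S1.** *We have $E\{U_i(u,v)^2\}\le4E\{W(u)W(v)\}$ and $E\{V_i(u)^2\}\le E\{(\langle X,\beta\rangle^2+\sigma_Y^2)W(u)\}$. If $\sup_tE\{X(t)^4\}+\sigma_X^2\lesssim1$, then $\|W(u)-\langle X,u\rangle^2\|_2\lesssim\|u\|^2/N$. In particular, Condition 1 gives $\|W(u)\|_2\lesssim\langle\Sigma u,u\rangle$.*

**LEMMA S2.** *Assume Condition 1. Let $\mathcal V\subset\mathcal H$ be a fixed finite-dimensional space, $\Sigma_{\mathcal V}$ the compression of $\Sigma$ to it, and $H\succeq\Sigma_{\mathcal V}$ an operator on $\mathcal V$ with $\mathrm{tr}(H^{-1}\Sigma_{\mathcal V})\le AK$. There is $\kappa_0=\kappa_0(M)$ such that, with probability at least $1-e^{-K}$,*

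$$|Q_{r,K}(u)-\langle Cu,u\rangle|\le\kappa_0(1+A)(K/n)^{1/2}\langle Hu,u\rangle\quad\text{for all }u\in\mathcal V.$$

**LEMMA S3.** *Assume Condition 2, and let $S$ be a finite-dimensional space with $\|(I-P_S)\Pi_m\|\le1/2$.*

(i) *For each $f\in\mathcal L^2$ there is $f^S\in S$ with $f-f^S\perp E_m$ and $\|f-f^S\|\le3\|(I-P_S)f\|$.*

(ii) *Let $G$ be the compression of $C$ to $S$ and $g=P_SC\beta$. Suppose that the least eigenvalue of $G$ is $\gtrsim m^{-a}$ and that $\|G^{-1/2}(\hat G-G)G^{-1/2}\|\le1/2$. Then*

$$\|\hat G^{-1}\hat g-\beta\|^2\lesssim\|(I-P_S)\beta\|^2+m^a\|G^{-1/2}(\hat g-g)\|^2+m^a\|G^{-1/2}(\hat G-G)\beta^S\|^2.$$

For the lower bounds, let $X^0$ be centred Gaussian with covariance $C^0=\sum_jj^{-a}\psi_j\otimes\psi_j$. Given an orthogonal operator $O$ and a function $\beta^0$, the model $(O,\beta^0)$ has $X=OX^0$, $\beta=O\beta^0$ and standard normal errors. Its eigenfunctions are $O\psi_j$.

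**LEMMA S4.** *Consider models $(O,\beta^0)$ and $(O',\beta'^0)$ with the same $\mathrm{var}(Y)$, and put $\Delta=C-C'$. The Kullback–Leibler divergence between their distributions for one subject is at most each of*

$$NE\{\|(O-O')X^0\|^2\}+E(\langle X^0,\beta^0-\beta'^0\rangle^2),$$

$$N^2\|\Delta\|_{\rm HS}^2+N\int\Delta(t,t)^2dt+2N\|C\beta-C'\beta'\|^2.$$

**LEMMA S5.** *For every integer $L\ge8$ there are at least $2^{L/8}$ real trigonometric polynomials $w$ with frequencies in $(L,3L)$, $\|w\|=1$, $\|w\|_\infty\le2$ and pairwise $\mathcal L^2$ distances at least $1/2$.*

### S.2. Proofs of the main results

***Proof of Theorem 1.***

*Step 1: the event $\Omega$.* Fix a pair $(J,K)$ in (2). Let $\mathcal V$ be the range of $P_d$, and let $H$ represent on $\mathcal V$ the expression in square brackets in (2), with $C$ in place of $\hat C$. Then $H\succeq\Sigma_{\mathcal V}$. Compression does not increase eigenvalues, so

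$$\mathrm{tr}(H^{-1}\Sigma_{\mathcal V})\le\sum_j\frac{\lambda_j}{\lambda_j+\rho_J}+\frac1{N\rho_J}\sum_j\Big\{1+\frac{j^2}{(KN\rho_J)^2}\Big\}^{-1}\lesssim J+K\le2K.$$

By Lemma S2, $C$ satisfies this instance of (2) on $\mathcal V$ with probability at least $1-n^{-3}$. These events decrease with $d$, so the same probability bound holds for their intersection. For $u\in\mathcal H$, $P_du\to u$ both uniformly and in $\mathcal H$, so the inequality extends to $\mathcal H$. A union bound over at most $n^2$ pairs gives $\mathrm{pr}(\Omega)\ge1-1/n$. On $\Omega$ the estimator $\hat C$ exists, and the rest of the proof is deterministic.

*Step 2: a decomposition.* Put $\hat\Pi^\perp=I-\hat\Pi_{DJ}$ and $\alpha_J=\|\hat\Pi^\perp\Pi_J\|$. For $f\in E_J$, let $h\in E_J$ solve $Ch=f$, so that $\|h\|\le MJ^a\|f\|$. Write

$$\hat\Pi^\perp f=f^{[1]}+f^{[2]},\qquad f^{[1]}=\hat\Pi^\perp(C-\hat C)h,\qquad f^{[2]}=\hat\Pi^\perp\hat Ch.$$

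By the choice of $D$, and by (S1) applied to $f$ and $\hat\Pi_{DJ}f$,

$$\|f^{[2]}\|\le M(DJ)^{-a}\alpha_J\|h\|\le\tfrac12\alpha_J\|f\|,\qquad\|(I-P_L)\hat\Pi^\perp f\|\lesssim(J^\gamma/L)^s\|f\|.\tag{S2}$$

*Step 3: a bound at every frequency.* We claim that

$$\|P_Lf^{[1]}\|^2\lesssim(L\nu_J+x_J+z_J)\|f\|^2\quad(L>0).\tag{S3}$$

Let $K=\lceil\max\{J,\,3\log n,\,(L+J^\gamma)/(N\rho_J)\}\rceil$, $L'=KN\rho_J\ge L+J^\gamma$ and $\epsilon=\kappa\omega_J(K/n)^{1/2}$. Since $\rho_J=J^{-a}\omega_J$, we have $\omega_J^2/(nN\rho_J)\le2\nu_J$. Hence $\epsilon^2\lesssim L\nu_J+x_J+z_J$. If $\epsilon>1/2$, the claim follows from $\|f^{[1]}\|\le2\|f\|$.

Otherwise $K\le n/4$, and both $C$ and $\hat C$ satisfy (2) at $(J,K)$. Define

$$|u|^2=\langle Cu,u\rangle+J^{-a}(\|u\|^2+\|\Lambda u\|^2/L'^2),$$

and define $|u|_*^2$ in the same way with $\hat C$. Then

$$|\langle(C-\hat C)u,u\rangle|\le\epsilon(|u|^2+|u|_*^2).$$

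The left side is the absolute difference of the two squared norms, so they are within a factor of three of each other. Polarization now gives

$$|\langle(C-\hat C)u,v\rangle|\le4\epsilon|u||v|\le7\epsilon|u||v|_*\quad(u,v\in\mathcal H).\tag{S4}$$

By (S1), $|h|^2\lesssim J^a\|f\|^2$. Let $y$ be a unit vector in the range of $P_L$ and let $v=\hat\Pi^\perp y$. Then $\langle\hat Cv,v\rangle\lesssim J^{-a}$ and

$$\|\Lambda v\|\le\|\Lambda y\|+\|\Lambda\hat\Pi_{DJ}y\|\lesssim L+J^\gamma\le L'.$$

Thus $|v|_*^2\lesssim J^{-a}$, and $|\langle f^{[1]},y\rangle|=|\langle(C-\hat C)h,v\rangle|\lesssim\epsilon\|f\|$. This proves (S3).

*Step 4: conclusion.* By (S2) and (S3), after absorbing the term $\alpha_J/2$,

$$\alpha_J^2\lesssim L\nu_J+x_J+z_J+(J^\gamma/L)^{2s}.$$

If $x_J\le1$, take $L=L_J=J^\gamma x_J^{-1/(2s+1)}$, for which $L_J\nu_J=(J^\gamma/L_J)^{2s}=x_J^q$. If $x_J>1$, use $\alpha_J\le1$. The argument is symmetric in $C$ and $\hat C$, which gives the other bound. ∎

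***Proof of Theorem 2.*** The loss is bounded, so we may assume that $n$ is large. Work on $\Omega$.

*Step 1: the space $S$.* We have $n^{1/(2a+2b+\gamma)}\le m_*\le n$ and $m^{1-2b}\lesssim R$. Take $\eta\le1/D$. For $J\le Dm$, the definition of $m_*$ gives

$$x_J\le(J/m_*)^2,\qquad z_J\lesssim m\omega_m^2/n\lesssim m^{a+1}\omega_m/n\le2m^{1-2b}.\tag{S5}$$

For small $\eta$ and large $n$, Theorem 1 therefore yields

$$\|(I-P_S)\Pi_m\|\le1/2,\qquad\|(I-\Pi_{D^2m})P_S\|\le1/2.$$

The second inequality implies $\langle Cu,u\rangle\ge\tfrac34\lambda_{D^2m}\|u\|^2\gtrsim m^{-a}\|u\|^2$ on $S$.

*Step 2: dyadic approximation errors.* In Steps 2 and 3, $J$ ranges over $1,2,4,\ldots,m$. Put

$$\beta_J=\sum_{J/2<j\le J}b_j\phi_j,\qquad B_J=J^{1/2-b},\qquad\epsilon_J=x_J^{q/2}.$$

Then $\|\beta_J\|\lesssim B_J$ and $\|\beta-\sum_J\beta_J\|^2\lesssim m^{1-2b}$. Since $m\le(nN^k)^{1/(ka+\gamma)}$, summing geometric series gives

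$$\sum_JB_J^2\epsilon_J^2\le\sum_{k=1}^2(nN^k)^{-q}\sum_JJ^{(ka+\gamma)(q-p_k)}\lesssim\Psi_1(nN)+\Psi_2(nN^2).\tag{S6}$$

Let $\delta=\min(1/2,b-1/2)/(\gamma s)$, so that $0<\delta\le1-q$. Theorem 1 and (S5) give

$$\alpha_J\lesssim\epsilon_J+m^{1/2-b}\lesssim(J/m)^{\delta\gamma s},\qquad x_J^{1/2}\le(J/m)^\delta\epsilon_J.\tag{S7}$$

Set $J'=\lceil DJ(m/J)^\delta\rceil\in[DJ,Dm]$. Apply the decomposition in the proof of Theorem 1 to $\beta_J=Ch_J$, and define

$$w_J=(I-\hat\Pi_{DJ})\beta_J-\hat\Pi_{J'}\beta_J^{[2]}=\beta_J^{[1]}+(I-\hat\Pi_{J'})\hat Ch_J.$$

Then $\beta_J-w_J\in S$. The first expression, together with (S1), (S2) and (S7), gives

$$\|(I-P_L)w_J\|\lesssim B_J\{(J^\gamma/L)^s+\alpha_J(J'^\gamma/L)^s\}\lesssim B_J(J^\gamma/L)^s.\tag{S8}$$

In the second expression, $\|(I-\hat\Pi_{J'})\hat Ch_J\|\lesssim(J/J')^a\alpha_JB_J$. Hence (S3), (S5) and (S7) give

$$\|P_Lw_J\|\lesssim B_J\{(L\nu_J)^{1/2}+\zeta_J\},\qquad\zeta_J=m^{1/2-b}+(J/m)^\delta\epsilon_J.\tag{S9}$$

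*Step 3: near orthogonality.* Let $w_J'=(I-P_{\zeta_J^2/\nu_J})w_J$. By (S9), the Cauchy–Schwarz inequality and (S6),

$$\sum_J\|w_J-w_J'\|\lesssim\sum_JB_J\zeta_J\lesssim R^{1/2}.$$

The function $w_J'$ satisfies (S8). It also satisfies (S9) without the term $\zeta_J$, because $P_Lw_J'=0$ when $L\nu_J\le\zeta_J^2$. Thus, for $L=1,2,4,\ldots$,

$$\|(P_L-P_{L/2})w_J'\|\lesssim B_J\epsilon_J\min(L/L_J,\,L_J/L)^{1/2}.\tag{S10}$$

Split the scales into $\mathcal J_1=\{J:J^a\le N\}$ and $\mathcal J_2=\{J:J^a>N\}$. On $\mathcal J_k$, $L_J$ is proportional to $J^{(2s\gamma-ka)/(2s+1)}$, and $B_J^2\epsilon_J^2$ is proportional to $J^{(ka+\gamma)(q-p_k)}$. We show that $\|\sum_{J\in\mathcal J_k}w_J'\|^2\lesssim R$ in three cases.

(a) If $2s\gamma\ne ka$, the $L_J$ form a geometric progression with ratio different from one. The matrix with entries $\min(L/L_J,L_J/L)^{1/2}$ then has bounded row and column sums. Orthogonality of the frequency bands, (S10) and Schur's test give $\|\sum w_J'\|^2\lesssim\sum B_J^2\epsilon_J^2$, and (S6) applies.

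(b) If $p_k\ne q$, the $B_J\epsilon_J$ form such a progression. By (S10), $\|w_J'\|\lesssim B_J\epsilon_J$, and the triangle inequality gives the same bound.

(c) If $2s\gamma=ka$ and $p_k=q$, then $2b-1=2s\gamma$. Thus $\gamma<2b$ and $p_k>p_0$. The triangle inequality gives the bound $(\log n)^2(nN^k)^{-p_k}\lesssim(nN)^{-p_0}$.

We conclude that $\|(I-P_S)\beta\|^2\lesssim R$ on $\Omega$.

*Step 4: the second half.* Condition on the first half, and let $G$ and $g$ be as in Lemma S3. Apply Lemma S2 with $H=\Sigma_S$ and $K=Dm$. With probability at least $1-e^{-Dm}$, $G$ satisfies (3). On that event, the argument leading to (S4) gives

$$|\langle(\hat G-G)u,v\rangle|^2\lesssim(m/n)\langle\Sigma u,u\rangle\langle\Sigma v,v\rangle\quad(u,v\in S).$$

By Step 1, $\langle\Sigma u,u\rangle\lesssim\omega_m\langle Gu,u\rangle$ on $S$. Also $\|\beta^S\|\le4\|\beta\|$. Therefore

$$\|G^{-1/2}(\hat G-G)G^{-1/2}\|^2\lesssim m\omega_m^2/n\to0,\qquad\|G^{-1/2}(\hat G-G)\beta^S\|^2\lesssim m\omega_m/n.$$

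Summing Lemma S1 over a $G$-orthonormal basis of $S$ gives $E\{\|G^{-1/2}(\hat g-g)\|^2\}\lesssim m\omega_m/n$. By Lemma S3(ii) and (S5), the risk on the events considered is $\lesssim R+m^{a+1}\omega_m/n\lesssim R$. Their complements contribute $\lesssim n^{-1}+e^{-Dm}\lesssim R$. ∎

***Proof of Theorem 3.***

*Step 1: the terms in (1).* These lower bounds are known, and we include the short argument. Let

$$m_1=\lceil\min\{n^{1/(a+2b)},(nN)^{1/(2a+2b)}\}\rceil,\qquad O=I,\qquad\beta^0=\sum_{m_1<j\le2m_1}\pm j^{-b}\psi_j.$$

Changing the $j$th sign preserves $\mathrm{var}(Y)$. By Lemma S4, the divergence for the whole sample is $\lesssim nj^{-2b}\min(j^{-a},Nj^{-2a})\lesssim1$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a risk $\gtrsim m_1^{1-2b}$, which has the order of (1).

*Step 2: one rotation.* Fix $k\in\{1,2\}$, put $y=nN^k$, and let $J\ge1$ be an integer with $x=J^{ka+\gamma}/y\le1$. For a small constant $\eta_1\in(0,1]$, put

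$$L=32\lceil J^\gamma x^{-1/(2s+1)}\rceil,\qquad\theta=\eta_1x^{q/2}.$$

Rudin (1959) constructs signs $\sigma_l$ with $|\sum_{l=1}^J\sigma_le^{\mathrm il t}|\le5J^{1/2}$ for all $t$ and $J$. Hence

$$u=J^{-1/2}\sum_{l=1}^J\sigma_l\psi_{2(J+l-1)}$$

is a unit vector with frequencies in $[J,2J)$ and $\|u\|_\infty\le8$.

For each $w$ in Lemma S5, let $O_w$ be the rotation by $\theta$ in the plane of $u$ and $w$, so that $O_wu=u\cos\theta+w\sin\theta$. Consider the models $(O_w,J^{1/2-b}u)$. Their slopes have pairwise squared distances at least $J^{1-2b}(\sin^2\theta)/4$.

We check that these models belong to $\mathcal P$. The nonzero slope coefficients have size $J^{-b}\le4^bj^{-b}$. Put $A=O_w-I$, so that

$$Af=\langle f,u\rangle Au+\langle f,w\rangle Aw.$$

The polynomials $Au$ and $Aw$ have degree below $3L$ and supremum norm $\lesssim\theta$. By Bernstein's inequality, their $r$th derivatives are $\lesssim\theta L^r$. For the eigenfunctions $\phi_j=\psi_j+A\psi_j$, there are three cases.

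- If $\psi_j$ has frequency in $(L,3L)$, then $\|\phi_j^{(r)}\|_\infty\lesssim j^r\le j^{cr/2}$.
- If its frequency is in $[J,2J)$, then $\|\phi_j^{(r)}\|_\infty\lesssim J^r+J^{-1/2}\theta L^r$. Since $\theta L^s\lesssim J^{\gamma s}$, the last term is $\lesssim J^{cr/2}$ for $r=s$. This also holds for $r=0$, and hence for all intermediate $r$.
- Otherwise $\phi_j=\psi_j$.

Thus Condition 3 holds. Condition 1 follows from Gaussianity and the uniform boundedness of the eigenfunctions.

Now compare each model with $(I,J^{1/2-b}u)$. We have

$$E(\|AX^0\|^2)\le\theta^2(\langle C^0u,u\rangle+\langle C^0w,w\rangle)\le2\theta^2J^{-a}.$$

The covariance difference is $\Delta=AC^0+C^0A^*+AC^0A^*$. Its kernel is a sum of six products of two functions of one variable. In each product, one factor is $Au$ or $Aw$ and has supremum norm $\lesssim\theta$. The other is one of $C^0u$, $C^0w$, $AC^0u$, $AC^0w$, and has $\mathcal L^2$ norm at most $J^{-a}$. Also $C\beta-C^0\beta^0=AC^0\beta^0$. Hence

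$$\|\Delta\|_{\rm HS}^2+\int\Delta(t,t)^2dt+\|C\beta-C^0\beta^0\|^2\lesssim\theta^2J^{-2a}.$$

Use the first bound of Lemma S4 if $k=1$ and the second if $k=2$. The divergence for the whole sample is

$$\lesssim\theta^2yJ^{-ka}=\eta_1^2J^\gamma x^{-1/(2s+1)}\le\eta_1^2L.$$

Choose $\eta_1$ so that the divergence is at most $L/100$. Under the uniform prior on $w$, Fano's inequality bounds the error probability of any rule for identifying $w$ from below by

$$1-\frac{L/100+\log2}{(L/8)\log2}\ge\frac12.$$

The Bayes risk is therefore $\gtrsim J^{1-2b}x^q$. Taking $J=1$ gives $y^{-q}$, and taking $J=\lfloor y^{1/(ka+\gamma)}\rfloor$ gives $y^{-p_k}$. This yields $\Psi_k(y)$ when $p_k\ne q$.

*Step 3: the logarithm.* Suppose that $p_k=q$. If $\gamma<2b$, then $p_k>p_0$ and $\Psi_k(y)\lesssim(nN)^{-p_0}$, so Step 1 suffices.

If $\gamma\ge2b$, the integer $L=L(J)$ of Step 2 lies between 32 and 64 times $y^{1/(2s+1)}J^\mu$, where $\mu=\gamma-(2b-1)/(2s)>0$. Fix an integer $d\ge2$ with $d^\mu\ge6$. Let $J$ range over the powers of $d$ up to $\min\{y^{1/(2s+1)},y^{1/(ka+\gamma)}\}$. There are $\gtrsim\log y$ such values, and all the frequency ranges $[J,2J)$ and $(L(J),3L(J))$ are disjoint.

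Perform the corresponding rotations simultaneously, with independent uniform choices of $w$, and take $\beta^0=\sum_JJ^{1/2-b}u_J$. By disjointness, these models belong to $\mathcal P$. Fix $J$, condition on all other rotations, and compare with the model in which the $J$th rotation is omitted. Since $C^0$ is diagonal, the quantities in Lemma S4 are exactly those of Step 2. The Bayes risk for the part of $\beta$ in the two frequency ranges belonging to $J$ is thus $\gtrsim J^{1-2b}x^q=y^{-q}$. Summing over these orthogonal parts gives $y^{-q}\log y$. ∎

***Proof of Corollary 1.*** We have $p_1>p_2$, and $p_2\ge p_0$ is equivalent to $\gamma\le2b$. Under the conditions in (i), each $\Psi_k(nN^k)$ has exponent at least $p_0$, and strictly larger if a logarithm is present. It is therefore $\lesssim(nN)^{-p_0}$. If the conditions fail, then $n^{p_0}\Psi_2(4n)\to\infty$, so (1) fails at $N=2$.

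For (ii), put $m_0=n^{1/(a+2b)}$. Then $R\lesssim m_0^{1-2b}$ if and only if $N\gtrsim m_0^a$ and

$$nN^k\gtrsim m_0^{\max\{ka+\gamma,\ (2b-1)/q\}}\quad(k=1,2).$$

The requirement for $k=2$ follows from the other two, and these together read $N\gtrsim m_0^\chi$. ∎

***Proof of Theorem 4.*** The choice of $m$ gives $m\to\infty$, $m^{1-2b}\asymp R_0$ and

$$n\ge m^{a+2b},\qquad nN\ge m^{2a+2b},\qquad nN\ge m^{5(2b-1)/4}.\tag{S11}$$

*Step 1: moments.* Condition 5 implies $E[\{X(t)-X(t')\}^2]\lesssim(t-t')^2$. Approximating $X$ by step functions with $J$ steps gives $\sum_{j>J}\lambda_j\lesssim J^{-2}$, so $a\ge3$. Minkowski's inequality then gives $[E\{X(t)^4\}]^{1/4}\lesssim\sum_jj^{-a/2}\lesssim1$.

Differentiating $\lambda_j\phi_j=C\phi_j$ twice gives $\|\phi_j''\|\lesssim j^a$. Hence

$$\|(I-P_L)\phi_j\|\lesssim j^aL^{-2}\le1/m\quad(j\le m).\tag{S12}$$

Let $\mathcal V$ be a fixed finite-dimensional space, $G$ the compression of $C$ to it, and $H=G+\tau I$. For an $H$-orthonormal basis $(u_l)$, Bessel's inequality gives $\sum_l\langle X,u_l\rangle^2\le\sum_j\xi_j^2/(\lambda_j+\tau)$, and $\|u_l\|^2\le1/\tau$. Hence

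$$\Big\|\sum_lW(u_l)\Big\|_2\lesssim F,\qquad F=m+m^a\dim(\mathcal V)/N.$$

Let $\bar G$ and $\hat g$ be the averages on $\mathcal V$ from either half, and let $g=P_{\mathcal V}C\beta$. For fixed $f\in\mathcal V$, Lemma S1 gives

$$\begin{gathered}E\{\|H^{-1/2}(\bar G-G)H^{-1/2}\|_{\rm HS}^2\}\lesssim F^2/n,\\E\{\|H^{-1/2}(\bar G-G)f\|^2\}\lesssim F\|W(f)\|_2/n,\qquad E\{\|H^{-1/2}(\hat g-g)\|^2\}\lesssim F/n.\end{gathered}\tag{S13}$$

*Step 2: the first half.* Take $\mathcal V$ to be the range of $P_L$, and extend $G$ and $\bar C$ by zero on $\mathcal V^\perp$. By (S11) and $2b>a+2$,

$$F^2/n\lesssim m^{2-a-2b}+L^2m^{-2b}\lesssim1/m.$$

So the event $\Omega'=\{\tfrac34H\preceq\bar C+\tau I\preceq\tfrac54H\text{ on }\mathcal V\}$ has probability tending to one. On $\Omega'$ the following hold.

- For $u\in S$, $\langle Cu,u\rangle\ge3\tau\|u\|^2/5$. Hence $\dim(S)\lesssim m$ by the min–max principle.
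- We have $\|(I-P_S)\bar C\|\le\tau\le\lambda_m/2$.
- For $u\in\mathcal V$ orthogonal to $S$, $\langle Hu,u\rangle\le8\tau\|u\|^2/3$. By duality, $\|(I-P_S)v\|\le2\tau^{1/2}\|H^{-1/2}v\|$ for $v\in\mathcal V$.

By (S12), $\|(I-P_L)\Pi_m\|\to0$. For $j\le m$, Lemma S3(i) therefore supplies a nonrandom $f_j\in\mathcal V$ with $f_j-\phi_j\perp E_m$ and $\|f_j-\phi_j\|\lesssim j^aL^{-2}$. It satisfies

$$\|W(f_j)\|_2\lesssim\lambda_j+m^{-2}\sum_{l>m}\lambda_l+N^{-1}\lesssim j^{-a}+N^{-1}.$$

Apply $I-P_S$, which commutes with $\bar C$, to the identity

$$(\lambda_jI-\bar C)\phi_j=\lambda_j(I-P_L)\phi_j+P_LC(\phi_j-f_j)+(G-\bar C)f_j+\bar C(f_j-\phi_j).$$

On $\Omega'$ this gives

$$\|(I-P_S)\phi_j\|\lesssim j^aL^{-2}+j^a\tau^{1/2}\|H^{-1/2}(\bar C-G)f_j\|.$$

By (S13), $E\{\|(I-P_S)\phi_j\|^21_{\Omega'}\}\lesssim d_j^2$, where

$$d_j=j^aL^{-2}+\{(1+L/N)/n\}^{1/2}(j^{a/2}+j^aN^{-1/2}).$$

From (S11), $d_1\lesssim m^{1/2-b}$. Since $L\le m^{2b-2}$, also $d_m\lesssim m^{-1}+(Lm^{-2b})^{1/2}\lesssim m^{-1}$. Each of the three power functions making up $j^{3/2-b}d_j$ is largest at $j=1$ or $j=m$, so $j^{3/2-b}d_j\lesssim m^{1/2-b}$. Therefore

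$$\sum_{j\le m}j^{-b}d_j\lesssim m^{1/2-b},\qquad\sum_{j\le m}d_j^2\lesssim1/m.$$

It follows that $\|(I-P_S)\beta\|^2=O_p(m^{1-2b})$ and $\|(I-P_S)\Pi_m\|=o_p(1)$.

*Step 3: the second half.* Condition on the first half, on $\Omega'$, and apply (S13) with $\mathcal V=S$. Now $G\preceq H\preceq3G$, $F\lesssim m\omega_m$ and $\|W(\beta^S)\|_2\lesssim1$. By (S11), $F^2/n\lesssim m^{2-2b}\to0$ and $m^aF/n\lesssim m^{1-2b}$. Lemma S3(ii) gives the upper bound.

*Step 4: the lower bound.* Use the family in Step 1 of the proof of Theorem 3, and the family in its Step 2 with $J=k=1$ and $s=2$. The eigenvalues $j^{-a}$ have gaps $\gtrsim j^{-a-1}$, and $\phi_1=1$. For $j\ge2$ and $r\le2$ we have $\|\phi_j^{(r)}\|_\infty\asymp j^r$. The upper bound was shown there, and the lower bound follows from $\langle\phi_j,\psi_j\rangle\ge\cos1$. Thus the ratios of successive derivatives are $\lesssim j\le j^{c/2}$. The covariance has bounded second derivatives because $\sum_jj^{2-a}<\infty$. Both families therefore satisfy Conditions 1–4 of Zhou et al. (2023), and together they give a risk $\gtrsim R_0$.

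In each family, the squared diameter of the set of slopes has the same order as the risk bound. Projecting an estimator onto the convex hull of that set does not increase its loss, and bounds the loss by the squared diameter. The bound in expectation thus implies the stated bound in probability. ∎

### S.3. Proofs of the lemmas

***Proof of Lemma S1.*** Condition on $X_i$. The pairs $\{X_{ij}u(T_{ij}),X_{ij}v(T_{ij})\}$ are independent and identically distributed over $j$. Denote their means by $\mu_u,\mu_v$ and their second moments by $s_u^2,s_v^2$, so that $W(u)=\mu_u^2+s_u^2/N$. Expand $U_i^2$ according to whether the two index pairs share zero, one or two indices. The Cauchy–Schwarz inequality gives

$$E(U_i^2\mid X_i)\le\mu_u^2\mu_v^2+\frac{(s_u|\mu_v|+s_v|\mu_u|)^2}N+\frac{2s_u^2s_v^2}{N(N-1)}\le4W(u)W(v).$$

Similarly, $E(V_i^2\mid X_i,e_i)\le Y_i^2W(u)$. The remaining assertions follow from Minkowski's integral inequality. ∎

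***Proof of Lemma S2.*** Let $Z_l(u,v)$ be the centred average of $U_i(u,v)$ over block $l$. By Lemma S1,

$$E\{Z_l(u,v)^2\}\lesssim(K/n)\langle\Sigma u,u\rangle\langle\Sigma v,v\rangle.$$

Let $g,g'$ be independent centred Gaussian vectors in $\mathcal V$ with covariance $H^{-1}/K$, and let $\pi_u$ be the law of $(u+g,u+g')$. If $\langle Hu,u\rangle=1$, the divergence of $\pi_u$ from $\pi_0$ is $K$.

Put $t=\kappa_0(1+A)(K/n)^{1/2}$, $I_l=1(|Z_l|>t)$ and $p=E(I_l)$, the last two being functions on $\mathcal V^2$. By Chebyshev's inequality, for all such $u$,

$$\int p\,d\pi_u\lesssim\frac K{nt^2}\{1+\mathrm{tr}(H^{-1}\Sigma_{\mathcal V})/K\}^2\le\kappa_0^{-2}.$$

Choose $\kappa_0$ so that the integral is at most $e^{-25}$.

The function $\Phi=25\sum_lI_l-Ke^{25}p$ satisfies $E(e^\Phi)\le1$ at every point. Thus $\int e^\Phi d\pi_0\le e^K$ with probability at least $1-e^{-K}$. On this event, the variational inequality

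$$\int\Phi\,d\pi_u\le\mathrm{KL}(\pi_u,\pi_0)+\log\int e^\Phi d\pi_0$$

gives $\sum_l\int I_l\,d\pi_u\le3K/25$ simultaneously for all such $u$.

If $|Z_l(u,u)|>t$, then bilinearity and the symmetry of $g$, followed by that of $g'$, give $\int I_l\,d\pi_u\ge1/4$. So at most $12K/25<K/2$ blocks have $|Z_l(u,u)|>t$, and the median is within $t$ of $\langle Cu,u\rangle$. The result follows by homogeneity. ∎

***Proof of Lemma S3.*** On $E_m$ we have $\Pi_mP_S\Pi_m\succeq\tfrac34I$. Let $y\in E_m$ solve $\Pi_mP_Sy=\Pi_m(I-P_S)f$, and put $f^S=P_S(f+y)$. Then $\Pi_m(f-f^S)=0$ and $\|y\|\le\tfrac43\|(I-P_S)f\|$, which proves (i).

For (ii), write

$$\hat G(\hat G^{-1}\hat g-\beta^S)=(\hat g-g)-(\hat G-G)\beta^S+P_SC(\beta-\beta^S).$$

The hypotheses give $\|\hat G^{-1}v\|^2\lesssim m^a\|G^{-1/2}v\|^2$ for $v\in S$. By the Cauchy–Schwarz inequality and $\beta-\beta^S\perp E_m$,

$$\|G^{-1/2}P_SC(\beta-\beta^S)\|^2\le\langle C(\beta-\beta^S),\beta-\beta^S\rangle\le\lambda_{m+1}\|\beta-\beta^S\|^2.$$

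Combining these bounds with (i) completes the proof. ∎

***Proof of Lemma S4.*** Revealing $X^0$ can only increase the divergence. Given $X^0$ and the times, the two distributions are normal with identity covariance, which gives the first bound.

Given only the times, the observations are centred normal with covariance matrices $\Gamma,\Gamma'\succeq I$. The sum of the divergences in the two directions is

$$\tfrac12\mathrm{tr}\{\Gamma^{-1}(\Gamma'-\Gamma)\Gamma'^{-1}(\Gamma'-\Gamma)\}\le\tfrac12\|\Gamma-\Gamma'\|_{\rm HS}^2.$$

Averaging over the times gives the second bound. ∎

***Proof of Lemma S5.*** Let $F_L(t)=\sum_{|j|<L}(1-|j|/L)e^{2\pi\mathrm ijt}\ge0$ be the Fejér kernel. For $\sigma\in\mathbb R^L$, put

$$f_\sigma(t)=L^{-1}\sum_{l=1}^L\sigma_lF_L(t-l/L).$$

Since $L^{-1}\sum_lF_L(t-l/L)=1$, we have $\|f_\sigma\|_\infty\le\max_l|\sigma_l|$. With $\hat\sigma_j=L^{-1}\sum_l\sigma_le^{-2\pi\mathrm ijl/L}$, Parseval's identity gives

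$$\|f_\sigma\|^2=\sum_{j=0}^{L-1}|\hat\sigma_j|^2\{(1-j/L)^2+(j/L)^2\}\in\Big[\frac1{2L}\sum_l\sigma_l^2,\ \frac1L\sum_l\sigma_l^2\Big].\tag{S14}$$

Multiplication by $2^{1/2}\cos(4\pi Lt)$ is an isometry on polynomials of degree below $L$, and it moves their frequencies into $(L,3L)$. For a sign vector $\sigma$, put

$$w_\sigma(t)=2^{1/2}\cos(4\pi Lt)f_\sigma(t)/\|f_\sigma\|.$$

Then $\|w_\sigma\|=1$ and $\|w_\sigma\|_\infty\le2$.

The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) supplies at least $2^{L/8}$ sign vectors that differ pairwise in at least $L/8$ positions. At each such position, the entry of $\sigma/\|f_\sigma\|-\sigma'/\|f_{\sigma'}\|$ has absolute value at least two. Applying (S14) to this vector gives $\|w_\sigma-w_{\sigma'}\|^2\ge1/4$. ∎
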